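# What Can Be Said Anonymously?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ågotnes, Galimullin, Satoh and Tojo introduced *safe* announcements, which are guaranteed not to expose their author. We ask which facts a group can disclose by a *sequence* of them, and answer this on finite models whose states have distinct valuations. With three agents the answer is common knowledge. With four or more it is a new form of group knowledge, computable in polynomial time, whose logic is exactly S4 although every agent is S5. If anonymity, in the sense of deniability, is required only once the conversation is over, the answer is instead common distributed knowledge among the groups that omit two agents. For every fixed number $n\ge4$ of agents, we completely axiomatise the new operator together with knowledge and safety, and prove that satisfiability is EXPTIME-complete. For such $n$, a disclosure can take a number of safe announcements linear in the number of states, and deciding whether two suffice is NP-complete.

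## 1 Introduction

Some colleagues share an anonymous message board and want to bring a fact into the open. None of them is willing to risk being identified. It may be unsafe to post the fact itself, but safe to post something weaker. That post gives some readers new knowledge, so more people could be the author of the next one, and the fact may now be safe to post. How far can the colleagues get in this way?

Ågotnes, Galimullin, Satoh and Tojo [1] model a single such post. A *pseudo-anonymous* announcement of $\phi$ may come from anyone who knows $\phi$. A *safe* one must come from someone who knows $\blacktriangle\phi$, where $\blacktriangle\phi$ says, recursively, that three agents know both $\phi$ and $\blacktriangle\phi$. They show that a safe announcement has the effect of a public announcement of $\blacktriangle\phi$, and they axiomatise $\blacktriangle$. Two public announcements can always be merged into one. As we shall see, this fails for safe announcements, so $\blacktriangle$ does not settle our question.

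We answer it on *named* models, the finite models in which distinct states have distinct valuations. The possible outcomes of a sequence of safe announcements are exactly the upward closed sets of a preorder determined by the agents' partitions. We write $\blacksquare$ for its modality, so $\blacksquare\phi$ reads "$\phi$ can be safely disclosed". For three agents this is common knowledge. For four or more, our main technical result characterises, up to bounded morphism, how the preorder can be combined with the agents' relations in a finite model. This leads to a complete axiomatisation, whose only new interaction principle is a relativised induction axiom, and to an optimal decision procedure.

For signed messages the corresponding question is classical. On finite distinguishing models, a group can establish exactly its distributed knowledge [12]; see [9] for other readings of that principle. Our operator is an anonymous counterpart of distributed knowledge. We also meet the *common distributed knowledge* of Baltag and Smets [5], which turns out to describe what can be disclosed if anonymity is demanded only at the end. Our notion of anonymity is possibilistic, in the tradition of [11].

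Quantifying over announcements goes back to [3], and an anonymous version is suggested in [1]. The standard quantifiers make multi-agent satisfiability undecidable [2]. Our operator ranges over sequences, and concerns what they reveal about the *initial* situation. Interior operators have been used for announceability [6] and for group knowledge [4], with topologies supplied as part of the model. Here the topology arises from ordinary S5 relations.

Section 2 fixes the background. Section 3 introduces conversations and treats the pseudo-anonymous case. Section 4 treats safe conversations, including expressive power, axiomatisation and complexity. Section 5 discusses limitations and open problems.

## 2 Background

Fix a set $N$ of $n\ge3$ agents and a countably infinite set $P$ of variables. As in [1], $N^3$ is the set of three-element groups, and $E_G\phi$ abbreviates $\bigwedge_{i\in G}K_i\phi$.

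**Definition 1.** A *model* $M=(S,\sim,V)$ consists of a set of states, an equivalence relation $\sim_i$ for each agent, and a valuation. The class $[s]_i$ is the *$i$-cell* of $s$, and $M|W$ is the restriction of $M$ to $W\subseteq S$. A model is *named* if it is finite and distinct states have distinct valuations.

In a named model every set $X$ of states is defined by a Boolean formula $\delta_X$. We write $\|\phi\|_M$ for the extension of $\phi$, and we allow updates to produce the empty model.

**Definition 2** ([1])**.** The language $\mathcal L_\blacktriangle$ is
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_i\phi\mid\blacktriangle\phi,$$
where $\blacktriangle\phi$ is interpreted as the greatest fixpoint $\nu x.\bigvee_{G\in N^3}E_G(\phi\wedge x)$.

The *pseudo-anonymous update* $M^{\phi\dagger}$ has as states the pairs $(s,a)$ with $M,s\models K_a\phi$. Such a pair has the valuation of $s$, and $(s,a)\sim_c(t,b)$ iff $s\sim_ct$ and $(a=c\Leftrightarrow b=c)$. The *safe update* $M^{\phi\ddagger}$ is $M^{(\blacktriangle\phi)\dagger}$.

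Being a fragment of the $\mu$-calculus, $\mathcal L_\blacktriangle$ is bisimulation invariant. We will use the following description of safety in terms of sets.

**Definition 3.** A set $B$ *surrounds* a state $u$ if $B$ meets $[u]_i$ for at least $n-2$ agents $i$. A set $U\subseteq W$ is *safe in* $W$ if $W\setminus U$ surrounds no state of $U$. Two states are *close* if at most two agents distinguish them.

Thus $U$ is safe in $W$ iff at every $u\in U$ at least three agents have $[u]_i\cap W\subseteq U$. Three facts follow directly.

- **(S1)** $\|\blacktriangle\phi\|_{M|W}$ is the largest subset of $\|\phi\|_{M|W}$ that is safe in $W$.
- **(S2)** A set that is safe in $W$ does not separate close states of $W$.
- **(S3)** Let $f$ be a map between models that preserves every $\sim_i$. If $B$ surrounds $u$, then $f(B)$ surrounds $f(u)$. Hence, if $f(W')\subseteq W$ and $U$ is safe in $W$, then $W'\cap f^{-1}(U)$ is safe in $W'$.

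Common distributed knowledge for a family $\mathcal F$ of groups is the modality of the reflexive transitive closure of $\bigcup_{G\in\mathcal F}\bigcap_{i\in G}\sim_i$ [5]. We write $Cd$ for the case where $\mathcal F$ consists of all groups of size $n-2$. Its relation is the transitive closure of closeness.

## 3 Pseudo-Anonymous Conversations

**Definition 4.** A *conversation* is a sequence $\sigma=\phi_1\cdots\phi_r$ of formulas of $\mathcal L_\blacktriangle$. Held pseudo-anonymously it produces the iterated update $M^{\sigma\dagger}$, and held safely it produces $M^{\sigma\ddagger}$. A state $(s,a_1,\dots,a_r)$ of the resulting model is a *run over* $s$, in which $a_j$ *speaks* in round $j$. The *outcome* is the set $W$ of states over which there is a run. The conversation *discloses* $\phi$ at $s$ if $s\in W\subseteq\|\phi\|_M$.

Runs over $s$ and $t$ are indistinguishable for $c$ iff $s\sim_ct$ and $c$ speaks in the same rounds of both. The next lemma iterates the argument for [1, Lemma 3].

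**Lemma 1.** *Let $\sigma=\phi_1\cdots\phi_r$, $W_0=S$ and $W_j=\|\blacktriangle\phi_j\|_{M|W_{j-1}}$, so that $W_j$ is safe in $W_{j-1}$.*

1. *Held safely, $\sigma$ has outcome $W_r$. The runs over $s\in W_r$ are obtained by choosing each $a_j$ freely from $A_j(s)=\{a:[s]_a\cap W_{j-1}\subseteq W_j\}$, which has at least three members.*
2. *Sending each run to the state it is over gives a bisimulation between $M^{\sigma\ddagger}$ and $M|W_r$.*
3. *If $M$ is named, every chain $S=W_0\supseteq\dots\supseteq W_r$ in which each set is safe in its predecessor arises in this way.*

**Proof.** We prove 1 and 2 by induction on $r$. By the hypothesis and bisimulation invariance, a run of length $r-1$ over $s$ can be extended by $a$ iff $a\in A_r(s)$. This set is empty if $s\notin W_r$ and has at least three members otherwise, which gives 1.

In 2 only the back condition needs an argument. Take a run over $s$, and let $s\sim_ct\in W_r$. In each round $j$ in which $c$ speaks, $c\in A_j(t)$. In every other round, choose a member of $A_j(t)\setminus\{c\}$. This gives the required run over $t$.

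For 3, take $\phi_j=\delta_{W_j}$ and use (S1). $\square$

We next say what it means for a whole conversation to protect its participants.

**Definition 5.** A pseudo-anonymous conversation is *deniable* on $M$ if, for every run over any state $s$ and all distinct agents $a,c$, there is a run over $s$ in which $c$ speaks in the same rounds and $a$ never speaks.

So $c$ cannot conclude that $a$ took part, even if she later learns the state. That proviso matters. Suppose, as with the dining cryptographers [7], that at most one of three agents paid, and each knows only whether she did. The message "somebody paid" is unsafe, yet it hides its author as long as the state stays unknown.

**Theorem 1.**

1. *In a named model, $W$ is the outcome of a deniable pseudo-anonymous conversation iff $W$ does not separate close states. Hence such a conversation can disclose $\phi$ at $s$ iff $M,s\models Cd\,\phi$.*
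2. *In any model, every prefix of $\sigma$ is deniable iff $M^{\tau\dagger}=M^{\tau\ddagger}$ for every prefix $\tau$ of $\sigma$.*

**Proof.** In a deniable conversation, any two agents $a,b$ can be silent together over any state of the outcome. First silence $a$, and then silence $b$ while keeping the rounds of $a$.

(1) Suppose that $W$ is such an outcome, $s\in W$, and $t$ is close to $s$. Choose a run $(s,a_1,\dots,a_r)$ in which the agents who distinguish $s$ from $t$ are silent. If $(t,a_1,\dots,a_{j-1})$ is a run, then $a_j$ cannot distinguish it from $(s,a_1,\dots,a_{j-1})$, so she knows $\phi_j$ there. By induction $(t,a_1,\dots,a_r)$ is a run, and $t\in W$.

Conversely, suppose that $W$ separates no close states. Let $S\setminus W=\{t_1,\dots,t_r\}$ and $\phi_j=\neg\delta_{\{t_j\}}$. There is no run over any $t_j$. For $s\in W$, the set $D_j$ of agents who distinguish $s$ from $t_j$ has at least three members, and they know $\phi_j$ at every stage of every run over $s$. So the outcome is $W$.

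Given a run over $s$ and $a\ne c$, keep the rounds of $c$ and give each other round $j$ to a member of $D_j\setminus\{a,c\}$. Inductively, each initial segment is a run that $c$ cannot distinguish from the original segment, so she still knows her own messages. This proves deniability.

(2) Right-to-left follows from Lemma 1(1), by the same reassignment of rounds. For left-to-right, assume inductively that $M^{\tau\dagger}=M^{\tau\ddagger}$, with outcome $W$, and let $\phi$ be the next message. Put $X_a=\|K_a\phi\|_{M|W}$ and $U=\bigcup_aX_a$. By Lemma 1(2), a run over $s$ can be extended by $a$ iff $s\in X_a$.

Since any two agents can be silent together, each state of $U$ lies in at least three of the $X_a$. So $U$ is safe in $W$, and $U\subseteq\|\blacktriangle\phi\|_{M|W}$ by (S1). As $X_a$ is a union of $a$-cells of $M|W$, we get $X_a\subseteq\|K_a\blacktriangle\phi\|_{M|W}\subseteq X_a$. The two updates by $\phi$ therefore coincide. $\square$

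Safe conversations are thus exactly those that are deniable at every stage.

## 4 Safe Conversations

Consider the four-agent model in Table 1, with $p$ true only at $s$ and $q$ true only at $u$. A third variable tells $t$ and $v$ apart.

| Agent | Cells |
|---|---|
| $a$ | $\{u,t\},\ \{v\},\ \{s\}$ |
| $b$ | $\{u,v\},\ \{t\},\ \{s\}$ |
| $c$ | $\{s,u\},\ \{t,v\}$ |
| $d$ | $\{s,t,v\},\ \{u\}$ |

*Table 1: A model in which two safe announcements achieve more than one.*

- A safe announcement that removes $t$ or $v$ removes both, since they are close. It then removes $u$, which $\{t,v\}$ surrounds, and then $s$, which $\{t,u,v\}$ surrounds.
- So the only informative safe announcement at $s$ removes just $u$. Even the conjunction of everything that is safe at $s$ does not imply $p$.
- After the safe announcement of $\neg q$, agents $a,b,c$ all know the state at $s$, and $p$ has become safe.
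- At $u$, a deniable conversation can disclose $q$, by Theorem 1. No safe conversation can, since $u$ does not survive the removal of $t$ and $v$.

Some states have to be removed together, and a state surrounded by such a group cannot outlast it. We turn this into a definition.

For a preorder $\le$, the *cluster* of $t$ is $\{t':t\le t'\le t\}$, and ${\uparrow}s=\{t:s\le t\}$. An *up-set* is an upward closed set. A set $W$ is *convex* if $s\le t\le v$ and $s,v\in W$ imply $t\in W$.

**Definition 6.** Let $R\subseteq S\times S$. A preorder $\le$ on $S$ is

- *$R$-closed* if $u\le t$ whenever $uRt$ and the cluster of $t$ surrounds $u$;
- *closed* if it is $(S\times S)$-closed;
- *grounded* if, whenever $W$ is convex and $U$ is safe in $W$, no state of $U$ is below a state of $W\setminus U$.

The parameter $R$ is needed only for the decision procedure.

**Lemma 2.** *There is a least $R$-closed preorder $\preceq^R$, and it is grounded. On finite models it is computable in polynomial time. If $R$ is a preorder, then ${\preceq^R}\subseteq R$.*

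**Proof.** The universal relation is $R$-closed. So is any intersection of $R$-closed preorders, since intersecting only shrinks clusters. This gives existence. To compute $\preceq^R$, start from the identity, and repeatedly add a required pair and close transitively. There are at most $|S|^2$ steps. The last claim holds because a preorder $R$ is itself $R$-closed.

For groundedness, let $W$ be convex and $U$ safe in $W$. Let $\le$ be $\preceq^R$ with the pairs in $U\times(W\setminus U)$ deleted. By minimality it suffices to show that $\le$ is an $R$-closed preorder.

It is reflexive. Transitivity could fail only through some $s\le t\le v$ with $s\in U$ and $v\in W\setminus U$. But then $t\in W$ by convexity, and one of $(s,t)$ and $(t,v)$ was deleted.

Now let $uRt$, and let the $\le$-cluster $C$ of $t$ surround $u$. Then $u\preceq^Rt$. If this pair was deleted, then $u\in U$ and $t\in W\setminus U$. Convexity gives $C\subseteq W$, and $C$ misses $U$ because its members are $\le t$. So $W\setminus U$ surrounds $u$, contradicting safety. $\square$

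We write $\preceq$ for the least closed preorder. It does not depend on the valuation.

**Theorem 2.** *In any model, the outcome of a safe conversation is a $\preceq$-up-set. In a named model, every $\preceq$-up-set $U$ is the outcome of a safe conversation of at most $|S\setminus U|$ Boolean messages.*

**Proof.** Up-sets are convex, so by groundedness a set that is safe in an up-set is again an up-set. The first claim follows from Lemma 1.

For the second, suppose that we have reached an up-set $W\supsetneq U$, starting from $S$. Choose a cluster $C$ that is minimal in $W\setminus U$. Since $U$ is an up-set, $C$ is also minimal in $W$. A state of $W$ surrounded by $C$ is below $C$, and hence in $C$. So $W\setminus C$ is safe in $W$, and it is an up-set. Repeat, and apply Lemma 1(3). $\square$

**Definition 7.** The language $\mathcal L_{\blacktriangle\blacksquare}$ extends $\mathcal L_\blacktriangle$ with an operator $\blacksquare$, interpreted in any model by
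$$M,s\models\blacksquare\phi\quad\text{iff}\quad M,t\models\phi\text{ for all }t\succeq s.$$

**Corollary 1.** *In a named model, $M,s\models\blacksquare\phi$ iff some safe conversation discloses $\phi$ at $s$. For Boolean $\phi$, this holds iff some safe conversation makes $\phi$ common knowledge at a run over $s$.*

**Proof.** By Theorem 2, ${\uparrow}s$ is the least outcome containing $s$. For the second claim, use Lemma 1(2) and the fact that the connected component of $s$ in $M|W$ is safe in $W$. $\square$

Sets that are safe in $S$ are up-sets, and close states share a cluster. Hence
$$\models\blacktriangle\phi\to\blacksquare\phi\qquad\text{and}\qquad\models\blacksquare\phi\to Cd\,\phi.$$
For $n=3$ both $\blacktriangle$ and $Cd$ are common knowledge, so all three operators coincide. Table 1 refutes both converses for $n=4$, and also for larger $n$ if the extra agents get the universal relation.

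**From now on, $n\ge4$ is fixed.**

### 4.1 Expressive power

**Proposition 1.** *On named models, $\blacksquare q$ is not equivalent to any formula of $\mathcal L_\blacktriangle$, even if public announcements and all common distributed knowledge operators are added.*

**Proof.** Take two copies of the model in Table 1, indexed by $j\in\{0,1\}$, and replace the $b$-cells $\{u_j,v_j\}$ by $\{u_j,v_{1-j}\}$. Any further agents get the universal relation in both models. The projection onto the original model is a bisimulation for every relation $\bigcap_{i\in G}\sim_i$, so it preserves the formulas in question.

In the original model $u\preceq t$, so $\blacksquare q$ fails at $u$. In the new model, the equivalence relation whose only nontrivial classes are the sets $\{t_j,v_j\}$ is closed, so $\blacksquare q$ holds at $u_0$. Finally, name the states by fresh variables that do not occur in the proposed definition. $\square$

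We now determine which preorders can occur. Call a nonempty set $C$ *mute* if only $\emptyset$ and $C$ are safe in $C$.

**Lemma 3.** *A finite mute set lies within one $\preceq$-cluster.*

**Proof.** Let $t$ be minimal in the mute set $C$, and let $B$ be the part of $C$ in the cluster of $t$. Any state of $C$ surrounded by $B$ is below $t$, and hence in $B$. So $C\setminus B$ is safe in $C$. It omits $t$, so it is empty. $\square$

A *link* consists of a state $u$, called its *head*, a group $G$ of $n-2$ agents, and for each $i\in G$ a state $t_i\sim_iu$, called its *$i$-tail*. The head and tails are its *ends*. We count ends separately even when they are the same state.

A link witnesses that its tails surround its head. The next construction keeps a chosen set of such witnesses and eliminates all others.

**Lemma 4.** *Let $M$ be finite, let $\mathcal C$ be a partition of $S$ into mute sets, and let $L$ be a set of links. There are a finite model $Q$ and a surjection $h:Q\to M$, preserving valuations and every $\sim_i$, such that the sets $\tilde C=h^{-1}(C)$, for $C\in\mathcal C$, satisfy the following.*

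1. *Each $\tilde C$ is mute.*
2. *For $\mathcal B\subseteq\mathcal C$ and $C\in\mathcal C\setminus\mathcal B$, the set $\bigcup_{B\in\mathcal B}\tilde B$ surrounds some state of $\tilde C$ iff some link in $L$ has its head in $C$ and all its tails in $\bigcup\mathcal B$.*
3. *$|\tilde C|=|C|(2nm_C+1)$, where $m_C$ counts the ends of links of $L$ that lie in $C$.*

**Proof.** Identify $N$ with $\{1,\dots,n\}$. For integers, let $z\approx_iz'$ iff $\lfloor(z+i)/n\rfloor=\lfloor(z'+i)/n\rfloor$. Consecutive integers are distinguished by exactly one agent, and $z\approx_iz'$ implies $|z-z'|<n$.

Put $\tilde C=C\times\{0,\dots,2nm_C\}$. Let $h$ be the first projection, and pull the valuation back along $h$. Two states $(s,z),(t,z')$ of the same $\tilde C$ lie in the same *basic $i$-cell* iff $s\sim_it$ and $z\approx_iz'$.

Number the ends in $C$ by $2n,4n,\dots,2nm_C$. The *port* of an end with state $s$ and number $z$ is $(s,z)$. By the spacing of these numbers:

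$(*)$ The $n$ basic cells of any state together contain at most one port.

For each link in $L$ and each agent $i$ in its group, merge the basic $i$-cell of the head's port with the basic $i$-cell of the $i$-tail's port. By $(*)$, each basic cell takes part in at most one merge. The resulting cells define $Q$. Since $u\sim_it_i$ in each link, $h$ preserves $\sim_i$. Item 3 is immediate.

For item 1, let $U$ be safe in $\tilde C$. For each $z$, the set $\{s:(s,z)\in U\}$ is safe in $C$ by (S3), so it is $\emptyset$ or $C$. The states $(s,z)$ and $(s,z+1)$ are close, so by (S2) the same alternative holds for all $z$.

For item 2, if there is such a link, then the port of its head is surrounded. Conversely, let $x\in\tilde C$ be surrounded. At least $n-2$ basic cells of $x$ were then merged with cells in $\bigcup_{B\in\mathcal B}\tilde B$. By $(*)$, one port in $\tilde C$ accounts for all these merges. A tail's port accounts for only one merge, and $n-2\ge2$. So it is a head's port, and all $n-2$ tails of its link lie in $\bigcup\mathcal B$. $\square$

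Recall that a *bounded morphism* is a map that preserves valuations and sends, for each relation, the successor set of each state onto the successor set of its image.

**Theorem 3 (Representation).** *Let $n\ge4$, let $M$ be finite, and let $\le$ be a preorder on its states. Then $\le$ is grounded iff there are a finite model $M'$ and a surjective bounded morphism $f:(M',\preceq)\to(M,\le)$. In that case $M'$ can be chosen of size polynomial in that of $M$.*

**Proof.** *Right-to-left.* Let $W$ be convex and $U$ safe in $W$. Then $f^{-1}(W)$ is convex, and $f^{-1}(U)$ is safe in it by (S3). A pair $s\le t$ with $s\in U$ and $t\in W\setminus U$ would lift to a pair contradicting Lemma 2.

*Left-to-right.* Let $\mathcal C$ be the set of $\le$-clusters. Each is convex, and hence mute by groundedness. Say that $D$ *covers* $C$ if $D$ is strictly above $C$ with no cluster in between. In that case $C\cup D$ is convex, so $C$ is not safe in $C\cup D$. Thus there is a link with its head in $C$ and its tails in $D$.

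Choose one such link for each covering pair, and let $Q$ and $h$ be given by Lemma 4. For $C\ne D$,
$$\tilde D\text{ surrounds a state of }\tilde C\quad\text{iff}\quad D\text{ covers }C.\tag{1}$$

The map $h$ may fail the back condition for $\sim_i$. We repair this by taking a product with a finite group, a familiar way to build covers (cf. [14]). Let $m=|Q|$, and for each $i$ number the $i$-cells of $Q$ injectively by elements of $\mathbb Z_m$. Let $e_i(x)\in\mathbb Z_m^N$ have the number of $[x]_i$ in coordinate $i$, and $0$ elsewhere. The model $M'$ has states $Q\times\mathbb Z_m^N$, with
$$(x,g)\sim_i(y,g')\quad\text{iff}\quad h(x)\sim_ih(y)\ \text{ and }\ g+e_i(x)=g'+e_i(y).$$
Let $f(x,g)=h(x)$, and pull back the valuation. There are at most $|S|^2$ links, so the size $m^{n+1}$ of $M'$ is polynomial in $|S|$.

These are equivalence relations, and $f$ preserves them. If $f(x,g)\sim_it$, choose $y$ with $h(y)=t$. Then $(x,g)\sim_i(y,\,g+e_i(x)-e_i(y))$, so the back condition holds.

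Each *layer* $Q\times\{g\}$ is an isomorphic copy of $Q$. If $\sim_i$ relates states in layers $g\ne g'$, then $g$ and $g'$ differ in coordinate $i$ only. So at most one agent connects two given layers. Since $n-2\ge2$, no subset of one layer surrounds a state of another.

We claim that in $M'$
$$(x,g)\preceq(y,g')\quad\text{iff}\quad g=g'\text{ and }h(x)\le h(y).\tag{2}$$
The right-hand side defines a preorder with clusters $\tilde C\times\{g\}$. It is closed, by (1) and the previous paragraph, so it contains $\preceq$.

Conversely, each $\tilde C\times\{g\}$ is mute, so it lies in one $\preceq$-cluster by Lemma 3. If $D$ covers $C$, then (1) and the closedness of $\preceq$ put $\tilde C\times\{g\}$ below $\tilde D\times\{g\}$. A finite partial order is generated by its covering pairs, which proves (2).

By (2) and the surjectivity of $h$, the map $f$ is also a bounded morphism for the preorders. $\square$

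A *quasi-model* is a finite model with a grounded preorder, which is used in place of $\preceq$ to interpret $\blacksquare$.

**Corollary 2.** *For $n\ge4$, a formula of $\mathcal L_{\blacktriangle\blacksquare}$ that is satisfied in a quasi-model is satisfied in a named model of polynomially related size.*

**Proof.** The map $f$ of Theorem 3 preserves truth, by induction on formulas. For the case of $\blacktriangle$, use (S1). Preimages of safe sets are safe by (S3), and images of safe sets are safe because $f$ maps cells onto cells. Finally, name the states by variables outside the formula. $\square$

**Corollary 3.** *For $n\ge4$, a formula whose only modality is $\blacksquare$ is valid, on all models or on named models, iff it is a theorem of S4.*

**Proof.** S4 is sound because $\preceq$ is a preorder. A non-theorem fails on some finite preorder. Give every agent the universal relation on it. Then every nonempty set is mute, so the preorder is grounded and Corollary 2 applies. $\square$

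### 4.2 Axiomatisation of safe disclosure

The system $\mathbf S\blacksquare$ is given in Table 2. Its first five rows form the system $\mathbf S\blacktriangle$ of [1].

| Axioms and rules | Name |
|---|---|
| Tautologies and modus ponens | Prop |
| S5 axioms and necessitation for each $K_i$ | Knowledge |
| $\blacktriangle\phi\to\bigvee_{G\in N^3}E_G(\phi\wedge\blacktriangle\phi)$ | Mix |
| From $\phi\to\bigvee_{G\in N^3}E_G\phi$ infer $\phi\to\blacktriangle\phi$ | Induction |
| From $\phi\to\psi$ infer $\blacktriangle\phi\to\blacktriangle\psi$ | Monotonicity |
| S4 axioms and necessitation for $\blacksquare$ | Disclosure |
| $\blacksquare\big((\lambda\wedge\phi)\to\bigvee_{G\in N^3}E_G(\lambda\to\phi)\big)\to\big((\lambda\wedge\phi)\to\blacksquare(\lambda\to\phi)\big)$ | Relative induction |

*Table 2: The system $\mathbf S\blacksquare$. In the last row, $\lambda$ has the form $\blacksquare\alpha\wedge\neg\blacksquare\beta$.*

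Taking $\alpha=\top$ and $\beta=\bot$ gives a plain induction axiom for $\blacksquare$. The corresponding axiom fails for $\blacktriangle$ [1].

#### 4.2.1 Soundness

**Proposition 2.** *$\mathbf S\blacksquare$ is sound on all models.*

**Proof.** The principles for $\blacktriangle$ follow from (S1), and the S5 and S4 parts are standard. For Relative induction, suppose that both antecedents hold at $s$. The set $W={\uparrow}s\cap\|\lambda\|$ is a difference of up-sets, so it is convex. By the first antecedent, $U=W\cap\|\phi\|$ is safe in $W$. By the second, $s\in U$. Every state of $W$ is above $s$, so groundedness gives $U=W$. $\square$

#### 4.2.2 Completeness

We build a finite canonical model, as for common knowledge [8] and safety [1], and equip it with a grounded preorder.

Fix a formula $\gamma$. Let $\Sigma$ consist of its subformulas, together with $K_i\blacktriangle\psi$ for every agent $i$ and every subformula $\blacktriangle\psi$.

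**Definition 8.** A *candidate* is a set $\Gamma\subseteq\Sigma$ that

- respects the Boolean connectives within $\Sigma$;
- contains $\psi$ whenever it contains $K_i\psi$, $\blacktriangle\psi$ or $\blacksquare\psi$;
- contains $K_i\blacktriangle\psi$ for at least three agents $i$ whenever it contains $\blacktriangle\psi$.

For a set $H$ of candidates, put $|\psi|=\{\Gamma\in H:\psi\in\Gamma\}$. The model $M_H$ has states $H$ and valuation $V(p)=|p|$, with $\Gamma\sim_i\Delta$ iff they contain the same formulas of the form $K_i\psi$. Let $\Gamma R\Delta$ iff every formula $\blacksquare\psi$ in $\Gamma$ is in $\Delta$.

Given a preorder $\le$ on $H$, a state $\Gamma$ is *defective* if $\Sigma\setminus\Gamma$ contains

- some $K_i\psi$ with $[\Gamma]_i\subseteq|\psi|$, or
- some $\blacksquare\psi$ with ${\uparrow}\Gamma\subseteq|\psi|$, or
- some $\blacktriangle\psi$ such that $\Gamma$ lies in a subset of $|\psi|$ that is safe in $H$.

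**Lemma 5 (Truth).** *Let ${\le}\subseteq R$ be a grounded preorder on $M_H$ with no defective state. Then $\|\psi\|=|\psi|$ in the quasi-model $(M_H,\le)$, for all $\psi\in\Sigma$.*

**Proof.** We use induction on $\psi$. In each modal case, the absence of defects gives the inclusion from left to right. For the converse, the definition of a candidate shows that $K_i\psi\in\Gamma$ implies $[\Gamma]_i\subseteq|\psi|$. Since ${\le}\subseteq R$, it also shows that $\blacksquare\psi\in\Gamma$ implies ${\uparrow}\Gamma\subseteq|\psi|$. Finally, it makes $|\blacktriangle\psi|$ a subset of $|\psi|$ that is safe in $H$, so (S1) applies. $\square$

For $\Gamma\subseteq\Sigma$, let $\underline\Gamma$ be the conjunction of the members of $\Gamma$ and the negations of the members of $\Sigma\setminus\Gamma$. For the rest of this subsection, $H$ is the set of those $\Gamma$ for which $\underline\Gamma$ is consistent. They are candidates, by Mix and the truth axioms.

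For $X\subseteq H$ put $\chi_X=\bigvee_{\Gamma\in X}\underline\Gamma$. By propositional reasoning, $X\mapsto\chi_X$ preserves the Boolean operations up to provable equivalence, and $\vdash\psi\leftrightarrow\chi_{|\psi|}$ for $\psi\in\Sigma$. Moreover,
$$[\Gamma]_i\subseteq X\quad\text{implies}\quad\vdash\underline\Gamma\to K_i\chi_X.\tag{3}$$
To see this, let $\kappa$ conjoin the conjuncts of $\underline\Gamma$ that decide the formulas $K_i\psi\in\Sigma$. Then $\vdash\kappa\leftrightarrow\chi_{[\Gamma]_i}$, and S5 proves $\kappa\to K_i\kappa$.

Call $X$ *open* if $\vdash\chi_X\to\blacksquare\chi_X$. The open sets include $\emptyset$ and $H$, and are closed under unions and intersections. Let $\Gamma\sqsubseteq\Delta$ iff every open set containing $\Gamma$ contains $\Delta$. Since $H$ is finite, the open sets are exactly the $\sqsubseteq$-up-sets.

**Lemma 6.** *The preorder $\sqsubseteq$ is contained in $R$, has no defective state, and is grounded.*

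**Proof.** For $\blacksquare\psi\in\Sigma$, the set $|\blacksquare\psi|$ is open by axiom 4. So ${\sqsubseteq}\subseteq R$.

For each kind of defect we derive the omitted formula from $\underline\Gamma$, contradicting consistency. For $K_i\psi$ this follows from (3). If ${\uparrow}\Gamma\subseteq|\psi|$, then $\vdash\underline\Gamma\to\blacksquare\psi$ because ${\uparrow}\Gamma$ is open. If $\Gamma\in X\subseteq|\psi|$ with $X$ safe in $H$, then (3) gives $\vdash\chi_X\to\bigvee_{G\in N^3}E_G\chi_X$. Induction and Monotonicity then give $\vdash\chi_X\to\blacktriangle\psi$.

For groundedness, let $W$ be convex and $U$ safe in $W$. Let $A$ be the upward closure of $W$, and let $B=A\setminus W$. By convexity $B$ is an up-set, so both $A$ and $B$ are open. Hence
$$\lambda=\blacksquare\chi_A\wedge\neg\blacksquare\chi_B$$
is provably equivalent to $\chi_W$. Safety and (3) give
$$\vdash(\lambda\wedge\chi_U)\to\bigvee_{G\in N^3}E_G(\lambda\to\chi_U).$$
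Necessitation and Relative induction yield $\vdash\chi_U\to\blacksquare(\lambda\to\chi_U)$. We also have $\vdash\chi_U\to\blacksquare\chi_A$, and therefore $\vdash\chi_U\to\blacksquare\chi_{U\cup B}$. As $B$ is open, so is $U\cup B$. This up-set contains $U$ and misses $W\setminus U$, as required. $\square$

**Theorem 4 (Completeness).** *For fixed $n\ge4$, a formula of $\mathcal L_{\blacktriangle\blacksquare}$ is derivable in $\mathbf S\blacksquare$ iff it is valid on all models, iff it is valid on named models. Every satisfiable $\gamma$ has a named model with $2^{O(|\gamma|)}$ states.*

**Proof.** A consistent $\gamma$ belongs to some $\Gamma\in H$. By Lemmas 5 and 6, it holds in a quasi-model with at most $2^{|\Sigma|}$ states. Apply Corollary 2 and Proposition 2. $\square$

### 4.3 Complexity

By Lemma 2, model checking $\mathcal L_{\blacktriangle\blacksquare}$ on finite models takes polynomial time. (The largest safe subset of a set is found by repeatedly deleting states surrounded by the complement.) For satisfiability we use elimination in the style of Pratt [15].

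**Theorem 5.** *For fixed $n\ge4$, satisfiability for $\mathcal L_{\blacktriangle\blacksquare}$ is EXPTIME-complete.*

**Proof.** Start with the set $H$ of all candidates. Compute $\preceq^R$ on $M_H$, delete the states that are defective for it, and repeat until nothing changes. Accept iff a remaining candidate contains $\gamma$. This takes exponential time. If the procedure accepts, then $\gamma$ is satisfiable by Lemmas 2 and 5 and Corollary 2.

Conversely, let $M$ be any model satisfying $\gamma$, and let $\tau(s)$ be the candidate consisting of the formulas of $\Sigma$ true at $s$. We show that if $\tau(S)\subseteq H$, then no $\tau(s)$ is defective.

The map $\tau$ preserves each $\sim_i$. To see that it preserves the preorder, let $s\le t$ iff $s\preceq t$ and $\tau(s)\preceq^R\tau(t)$. Suppose that the $\le$-cluster $C$ of $t$ surrounds $u$. Then $u\preceq t$, so $\tau(u)R\tau(t)$. Also, $\tau(C)$ lies in the cluster of $\tau(t)$ and surrounds $\tau(u)$, so $\tau(u)\preceq^R\tau(t)$. Thus $\le$ is closed, and therefore equals $\preceq$.

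Consequently $\tau$ sends a witness for the failure of $K_i\psi$ or $\blacksquare\psi$ at $s$ to a witness at $\tau(s)$. If $\tau(s)$ lies in a safe subset of $|\psi|$, then $M,s\models\blacktriangle\psi$ by (S3) and (S1). So no $\tau(s)$ is ever deleted.

For hardness, satisfiability for three-agent S5 with common knowledge is EXPTIME-hard [10]. Let its agents be $a,b,c$, take a fresh variable $q$, and put
$$\theta=q\wedge\bigwedge_{i\notin\{a,b,c\}}\neg K_iq.$$
Only $a,b,c$ can have cells inside $\|\theta\|$, so $\blacktriangle(\theta\wedge\psi)$ is equivalent to $C_{\{a,b,c\}}(\theta\wedge\psi)$. Obtain $\gamma^*$ from $\gamma$ by recursively replacing $C\psi$ with $\blacktriangle(\theta\wedge\psi^*)$.

If $\blacktriangle\theta\wedge\gamma^*$ holds at a state, then $\gamma$ holds there in its $\{a,b,c\}$-component. Conversely, take a model of $\gamma$ and make $q$ true throughout. Add a $\neg q$-state that is isolated for $a,b,c$, and give all other agents the universal relation. The result satisfies $\blacktriangle\theta\wedge\gamma^*$. $\square$

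By Theorem 2, a safe disclosure in a named model never needs more than $|S|-1$ messages. This is optimal up to a constant factor, and shortest conversations are hard to find.

**Theorem 6.** *Fix $n\ge4$.*

1. *For every $r\ge1$ there is a named model with $O(r)$ states, and a state where everybody knows $p$, at which the shortest safe conversation disclosing $p$ has length $r$.*
2. *For every fixed $r\ge2$, it is NP-complete to decide, given a named model and a state, whether a safe conversation of length at most $r$ discloses $p$ there.*

**Proof.** Take a finite set $X$, a further element $o$, and a set of rules $x,y\Rightarrow z$ with $x,y\in X$ and $z\in X\cup\{o\}$. Let $M$ have states $X\cup\{o\}$, universal relations, and $p$ true only at $o$. Represent each rule by a link with head $z$ whose set of tails is $\{x,y\}$.

Apply Lemma 4 to the partition into singletons, writing $\tilde x$ for $h^{-1}(x)$, and name the states of $Q$ by fresh variables. The number of states is linear in $|X|$ plus the number of rules. At $s=(o,0)$ everybody knows $p$, since no cell of $s$ contains a port.

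Each $\tilde x$ is mute, so by (S3) a safe announcement removes either all of it or none of it. By Lemmas 1 and 4(2), $p$ can therefore be disclosed at $s$ within $r$ rounds iff there is a map $\rho:X\to\{1,\dots,r\}$ such that, with $\rho(o)=\infty$,
$$\rho(x)=\rho(y)\ \text{ implies }\ \rho(z)\le\rho(x)\qquad\text{for every rule }x,y\Rightarrow z.$$
Here $\rho(x)$ is the round in which $\tilde x$ is removed.

For 1, take $X=\{1,\dots,r\}$ and, for each $j<r$, the rules $j{+}1,j{+}1\Rightarrow j$ and $j,j{+}1\Rightarrow o$. They say exactly that $\rho$ is strictly increasing.

For 2, membership in NP follows by guessing the chain of Lemma 1. For $r\ge3$, the rules $x,y\Rightarrow o$, one for each edge of a graph, express $r$-colourability. For $r=2$, let $X$ be the set of all literals over the variables of a 3-CNF, and read $\rho(l)=1$ as "$l$ is true". The rules $l,\bar l\Rightarrow o$ make $\rho$ a truth assignment. The rule $\bar l_1,\bar l_2\Rightarrow l_3$ then expresses the clause $l_1\vee l_2\vee l_3$. $\square$

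The conditions on $\rho$ are ORD-Horn clauses [13], and the saturation in Lemma 2 is the usual way of solving such clauses when the number of values is unbounded.

## 5 Discussion

On named models, what a group can disclose depends on the protection it asks for. Signed messages disclose distributed knowledge. Conversations that are deniable at the end disclose $Cd$. Conversations that are deniable throughout disclose $\blacksquare$, and a single safe message discloses $\blacktriangle$. From four agents on, $\blacksquare$ loses negative introspection, because it may be possible to rule out $u$ safely at $t$ but impossible to rule out $t$ safely at $u$.

Some assumption about definable sets is needed for the converse in Theorem 2. Conversations are bisimulation invariant, whereas $\preceq$ is not, as the proof of Proposition 1 shows. The same issue arises for distributed knowledge [12]. In an arbitrary model, $\blacksquare$ remains an upper bound on what can be safely disclosed.

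We have followed [1] in considering observers who do not collude, and messages that cannot refer to the authorship of earlier messages. Under a persistent pseudonym, several messages are known to have the same author, and it would be interesting to know what can then be disclosed. Another open problem is the logic of the dynamic operator that evaluates a formula in $M|{\uparrow}s$, the model in which everything that can safely be said has been said.
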